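\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\Gamma}
\newcommand{\Gs}{\Gamma^\sharp}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[THE STAGEWISE WEAK SELECTION RULE]{THE STAGEWISE WEAK SELECTION RULE.
BOUNDS FOR THE WORST-CASE NUMBER OF ITERATIONS.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{41A46, 94A12, 60B20}
\keywords{Compressed sensing, greedy algorithms, iteration count, lower bounds,
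random matrices, restricted isometry property.}

\begin{abstract}
Hern\'andez and Vera obtained convergence rates of the form $1-c/k$ for the
Stagewise Weak pursuits SWMP, SWGP and SWOMP on $k$-sparse signals. We study how
far these rates can be improved for a fixed weakness parameter $0<\al<1$. If the
restricted isometry constant of order $\lceil 35k/\al^2\rceil$ is at most
$\de\le1/4$, the worst-case number of iterations of SWOMP needed to reach a
relative residual $\eps\le1/2$ has exact order $\min\{k,\de^2k+\ln(k/\eps)\}$.
The lower bound holds for all three algorithms, on examples where no wrong index
is selected. For an $m\times N$ Gaussian matrix with $k$ large, $N\ge k^{3/2}$
and $m\ge Ck\ln N$, the worst case for SWOMP is, with high probability, of order
$k\sqrt{(\ln N)/m}$, up to an additive $O(\ln(k/\eps))$. Thus, when $m$ is a
large constant times $k\ln N$, halving the residual takes order $\sqrt k$
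iterations for the worst signal. In explicit ranges of the parameters we also
find the leading constants in both results.
\end{abstract}

\maketitle

\section{Introduction}

Compressed sensing seeks to recover a $k$-sparse vector $x\in\R^N$, that is, one
with at most $k$ nonzero entries, from the observation $y=\Phi x$. Here $\Phi$ is
an $m\times N$ matrix with columns $\phi_1,\dots,\phi_N$. The usual hypothesis on
$\Phi$ is the following (see \cite{CT}).

\begin{defi}
The restricted isometry constant $\de_K$ of $\Phi$ is the least $\de\ge0$ such
that
$$(1-\de)\norm{z}^2\le\norm{\Phi z}^2\le(1+\de)\norm{z}^2$$
for all $K$-sparse $z\in\R^N$. If $\de_K<1$, then $\Phi$ has the Restricted
Isometry Property (RIP) of order $K$.
\end{defi}

At iteration $n$ a greedy pursuit computes the correlations $g^n=\Phi^*r^{n-1}$
of the residual with the columns, selects some indices, and updates its
approximation. Stagewise pursuits select many indices at once in order to save
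iterations. Hern\'andez and Vera \cite{HV} study two ways of doing so. The first
is the \emph{stagewise weak} rule of Blumensath and Davies \cite{BD2},
\begin{equation}\label{weak}
I_n=\{i:|g^n_i|\ge\al M_n\},\qquad M_n=\norm{g^n}_\infty .
\end{equation}
The second is the \emph{relaxed} rule, related to those of \cite{CDD1,DTDS},
\begin{equation}\label{relaxed}
\tilde I_n=\{i:|g^n_i|\ge\tilde\al\norm{r^{n-1}}\}.
\end{equation}
Rule \eqref{weak}, combined with the updates of Matching Pursuit, Gradient
Pursuit and Orthogonal Matching Pursuit, gives the algorithms SWMP, SWGP and
SWOMP. By \cite[Theorem 2.3]{HV}, these select only indices in the support of $x$
if
\begin{equation}\label{HVcond}
\sqrt k\,\de_{k+1}<\al(1-\de_k).
\end{equation}
When all selections are correct, Theorems 4.1 and 4.7 of \cite{HV} give
\begin{equation}\label{HVrate}
\norm{r^n}^2\le\Big(1-\frac{(1-\de_k)^2}{k}\Big)\norm{r^{n-1}}^2
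\end{equation}
for SWMP, and a slightly better factor for SWGP, while SWOMP stops within $k$
iterations. These estimates do not involve $\al$, and the same ones are obtained
for the relaxed rule. They show no gain from selecting several indices.
Subsection 4.3 of \cite{HV} raises the problem of a better rate for the
orthogonal algorithms, especially under hypotheses that allow wrong selections.

Gains are known for other rules. Rates independent of $k$ hold under RIP for the
thresholding decoders of \cite{CDD1} and for CoSaMP \cite{NT}. Xu \cite{Xu}
bounds the number of iterations when a fixed number of indices is taken each
time. For rule \eqref{weak} we know of no earlier determination of the
worst-case number of iterations.

Throughout, $0<\al<1$ is fixed. Constants $c,C>0$, and those implied by $\asymp$
and $O(\cdot)$, depend only on $\al$ unless we say otherwise. The signal $x\ne0$
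is $k$-sparse with support $\Gs$. We write $\norm{\cdot}$ for Euclidean and
operator norms, $\Phi_\G$ for the matrix of columns indexed by $\G$, and $P_\G$
for the orthogonal projection onto their span. The restriction $v_\G$ of a vector
is extended by zero when convenient. For $0<\eps\le1/2$, let $T_\eps(\Phi)$ be
the least $n$ such that SWOMP achieves $\norm{r^n}\le\eps\norm{y}$ for
\emph{every} $k$-sparse signal.

\medskip

Section \ref{S:alg} recalls the algorithms and describes the effect of one
iteration on the correlations. In Section \ref{S:conv} we assume that all
selections are correct. We show that, after $O(\ln k)$ iterations, the $k$ in
\eqref{HVrate} can be replaced by $O(1+\de_k^2k)$, provided $\de_k$ stays away
from $1$ (Theorem \ref{t:rate}). Under \eqref{HVcond} the resulting rate does not
depend on $k$.

\medskip

Section \ref{S:ex} contains the examples. For $\de\le1/2$, all three algorithms
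can need order $\de^2k$ iterations to halve the residual, although every RIP
constant is at most $\de$, the nonzero entries of the signal are comparable, and
no wrong index is selected (Theorem \ref{t:slow}). So the order $1-c/k$ cannot be
improved for any fixed $\de>0$. For $\de\le1/4$ the relaxed rule, with
$\tilde\al=1/(2\sqrt k)$, needs at most three iterations on the same examples.

\medskip

In Section \ref{S:omp} wrong selections are allowed. Theorem \ref{t:rip} shows
that the supremum of $T_\eps(\Phi)$ over all matrices with
$\de_{\lceil35k/\al^2\rceil}\le\de\le1/4$ has order
$\min\{k,\de^2k+\ln(k/\eps)\}$. If $k\to\infty$, $\eps\to0$, $\de\ln k\to0$ and
$\ln(k/\eps)=o(\de^2k)$, the supremum is asymptotic to
$$\Big(\frac{\al}{1-\al}\Big)^2\de^2k .$$

\medskip

Section \ref{S:gauss} deals with Gaussian matrices, for which the answer is about
the square root of what their RIP constants suggest. For large $k$,
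$N\ge k^{3/2}$ and $m\ge Ck\ln N$, Theorem \ref{t:gauss} gives, with high
probability,
$$c\,k\sqrt{\frac{\ln N}{m}}\le T_\eps(\Phi)\le
C\Big(k\sqrt{\frac{\ln N}{m}}+\ln\frac k\eps\Big).$$
In a range specified there, which requires $\ln k=o(\ln N)$ and $k\ln N=o(m)$,
the number $T_\eps(\Phi)$ is asymptotic to $\frac{\al}{1-\al}k\sqrt{2(\ln N)/m}$.

\section{The Algorithms and RIP.}\label{S:alg}

\subsection{SWMP, SWGP and SWOMP}
Start with $x^0=0$, $r^0=y$ and $\G^0=\emptyset$. If $r^{n-1}=0$ the algorithm
stops, and all later residuals are taken to be zero. Otherwise $M_n>0$, because
$r^{n-1}$ lies in the range of $\Phi$. We then form $I_n$ by \eqref{weak} and set
$$\G^n=\G^{n-1}\cup I_n,\qquad x^n=x^{n-1}+h^n,\qquad r^n=r^{n-1}-\Phi h^n,$$
where (see \cite{BD1,BD2,HV}):
\begin{itemize}
\item for SWMP, $h^n=g^n_{I_n}$;
\item for SWGP, $h^n=a\,g^n_{\G^n}$ with
$a=\norm{g^n_{\G^n}}^2/\norm{\Phi g^n_{\G^n}}^2$;
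\item for SWOMP, $h^n=\Phi_{\G^n}^\dagger r^{n-1}$, so that $r^n=y-P_{\G^n}y$.
\end{itemize}
Using $\tilde I_n$ in place of $I_n$ gives RWMP, RWGP and RWOMP.

\subsection{Known consequences of RIP}

\begin{lem}\label{l:rip}
Let $\de_K\le\de<1$, and let $\G,\G'$ be disjoint with $|\G\cup\G'|\le K$.
\begin{enumerate}
\item[a)] $\norm{\Phi_\G^*\Phi_\G-\mathrm{Id}}\le\de$ and
$\norm{\Phi_{\G'}^*\Phi_\G}\le\de$.
\item[b)] $\norm{\Phi_\G^*r}^2\le(1+\de)\norm{r}^2$ for all $r$, and
$\norm{\Phi_\G^*r}^2\ge(1-\de)\norm{r}^2$ if $r=P_\G r$.
\item[c)] $\norm{P_\G\Phi_{\G'}}\le\de/\sqrt{1-\de}$.
\item[d)] The eigenvalues of $\Phi_{\G'}^*(\mathrm{Id}-P_\G)\Phi_{\G'}$ lie in
$[1-\de,1+\de]$.
\end{enumerate}
\end{lem}

\begin{proof}
Parts a) and b) are standard; see \cite[Lemmas 2.1 and 2.2]{HV}. For c), apply b)
to $r=P_\G\Phi_{\G'}v$ and use a). For d), the vector
$(\mathrm{Id}-P_\G)\Phi_{\G'}v$ has norm at most $\norm{\Phi_{\G'}v}$, and it
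equals $\Phi z$ for a $K$-sparse $z$ with $z_{\G'}=v$.
\end{proof}

\subsection{The effect of one iteration}
Let $\Lambda_n$ be the set selected at iteration $n$ for the Matching Pursuit
update, and let $\Lambda_n=\G^n$ for the other two updates. Write
$$u_n=\norm{g^n_{\Lambda_n}},\qquad \theta=\frac{\de}{1-\de}.$$

\begin{lem}\label{l:step}
Let $\de_k\le\de<1$, $\G^n\subset\Gs$ and $u_n>0$. For the three updates and
either selection rule,
$$g^{n+1}_{\Gs}=g^n_{\Gs\setminus\Lambda_n}+f^n\ \text{ with }\
\norm{f^n}\le\theta u_n,\qquad
\norm{r^n}^2\le\norm{r^{n-1}}^2-(1-\de)u_n^2 .$$
\end{lem}

\begin{proof}
Let $A=\Phi_{\Gs}^*\Phi_{\Gs}$ and $v=g^n_{\Lambda_n}$. Then $f^n=v-Ah^n$, and
the squared norm of the residual decreases by $2\ip{v}{h^n}-\ip{Ah^n}{h^n}$.

For Matching Pursuit, $f^n=(\mathrm{Id}-A)v$ and the decrease is at least
$(1-\de)u_n^2$.

For Gradient Pursuit, $f^n=v-aAv$ is orthogonal to $v$. Hence it is the
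projection of $a(\mathrm{Id}-A)v$ onto $v^\perp$. The decrease is $au_n^2$. Both
claims follow from $(1+\de)^{-1}\le a\le(1-\de)^{-1}$.

For the orthogonal update, $h^n=(\Phi_{\G^n}^*\Phi_{\G^n})^{-1}v$ has norm at
most $u_n/(1-\de)$. The vector $f^n$ vanishes on $\G^n$ and equals
$-\Phi^*_{\Gs\setminus\G^n}\Phi_{\G^n}h^n$ on the rest of $\Gs$. The decrease is
$\ip{v}{h^n}\ge u_n^2/(1+\de)$.
\end{proof}

\section{Convergence. The Case of Correct Selections.}\label{S:conv}

An iteration removes the correlations above $\al M_n$. The maximum can stay large
only if some correlation is pushed back up, and this costs energy. The next
result balances the two effects.

\begin{thm}\label{t:rate}
Let $\de_k\le\de<1$, and suppose that the algorithm selects only indices of
$\Gs$.
\begin{enumerate}
\item[a)] For SWMP, SWGP and SWOMP,
$$\norm{r^n}^2\le(1-1/L)^{n-n_0}\norm{y}^2\qquad(n\ge n_0),$$
where
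$$L=\frac1{1-\al}+\frac{\theta^2k}{(1-\al)^2(1-\de)^2},\qquad
n_0=\bigg\lceil\frac{\ln\big(k\frac{1+\de}{1-\de}\big)}{\ln(1/\al)}\bigg\rceil .$$
\item[b)] Let $\de\le1/4$ and $\beta=\max\{\al,2/3\}$. For SWGP and SWOMP,
$$\norm{r^n}\le\sqrt{2k}\,\big(\beta+2\theta\sqrt{k/n}\big)^n\norm{y}\qquad(n\ge1).$$
In particular, $O(\de^2k+\ln(k/\eps))$ iterations give
$\norm{r^n}\le\eps\norm{y}$.
\end{enumerate}
\end{thm}

\begin{proof}
We need only consider $n$ with $r^n\ne0$. The maximum $M_{n+1}$ is attained at a
selected index, hence in $\Gs$. Put $b=(1-\de)/k$. Lemmas \ref{l:step} and
\ref{l:rip} b) give
\begin{equation}\label{basic}
M_{n+1}\le\al M_n+\theta u_n,\qquad M_{n+1}^2\ge b\norm{r^n}^2,\qquad
M_1^2\le(1+\de)\norm{y}^2 .
\end{equation}

a) By convexity, $M_{n+1}^2\le\al M_n^2+\theta^2u_n^2/(1-\al)$. Define
$$\gamma=\frac{\theta^2}{(1-\al)(1-\de)},\qquad
V_n=M_{n+1}^2+\gamma\norm{r^n}^2 .$$
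The energy estimate of Lemma \ref{l:step} yields
\begin{equation}\label{lyap}
V_n\le V_{n-1}-(1-\al)M_n^2 .
\end{equation}
Since $V_{n-1}\le(1+\gamma/b)M_n^2=(1-\al)LM_n^2$, we get
$V_n\le(1-1/L)V_{n-1}$.

The residual norms do not increase, so \eqref{lyap} also gives
$V_n\le\al V_{n-1}+(1-\al)\gamma\norm{y}^2$. Therefore
$$V_{n_0}\le\al^{n_0}M_1^2+\gamma\norm{y}^2\le(b+\gamma)\norm{y}^2 .$$
As $V_n\ge(b+\gamma)\norm{r^n}^2$, part a) follows.

b) Let $s_n=|\G^n\setminus\G^{n-1}|$ and $u_0=0$. Lemma \ref{l:step} gives
$\norm{g^n_{\G^{n-1}}}\le\theta u_{n-1}$, so
$u_n\le\theta u_{n-1}+\sqrt{s_n}M_n$. Put $W_n=M_{n+1}+\theta u_n$. Since
$2\theta\le\beta$,
$$W_n\le\al M_n+2\theta u_n\le(\beta+2\theta\sqrt{s_n})W_{n-1}.$$
Now $s_1+\dots+s_n\le k$. The arithmetic-geometric mean and Cauchy--Schwarz
inequalities give $W_n\le(\beta+2\theta\sqrt{k/n})^nM_1$, and \eqref{basic}
finishes the proof.
\end{proof}

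\begin{cor}\label{c:free}
Under \eqref{HVcond}, SWMP, SWGP and SWOMP satisfy
$$\norm{r^n}^2\le\Big(1-\frac{(1-\al)^2}{4}\Big)^{n-n_1}\norm{y}^2
\quad\text{for } n\ge n_1=\Big\lceil\frac{\ln 3k}{\ln(1/\al)}\Big\rceil .$$
\end{cor}

\begin{proof}
All selections are correct by \cite[Theorem 2.3]{HV}. With $\de=\de_k$ we have
$\theta^2k<\al^2$ and $(1-\de)^{-1}=1+\theta<2$. Hence $n_0\le n_1$ and
$(1-\al)^2L\le1-\al+4\al^2\le4$.
\end{proof}

\begin{rem}\label{r:relaxed}
The relaxed rule is simpler, as one expects from \cite{CDD1}. Let $\de_k\le1/4$
and $\tilde\al=1/(2\sqrt k)$, and suppose that the selections are correct. The
unselected indices of $\Gs$ contribute at most $\frac14\norm{r^{n-1}}^2$ to
$\norm{g^n_{\Gs}}^2\ge\frac34\norm{r^{n-1}}^2$. So
$u_n^2\ge\frac12\norm{r^{n-1}}^2$, and Lemma \ref{l:step} gives
$\norm{r^n}^2\le\frac58\norm{r^{n-1}}^2$ for RWMP, RWGP and RWOMP. Three
iterations halve the residual.
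\end{rem}

\section{Slow Convergence. Some Examples.}\label{S:ex}

\subsection{An example for the three algorithms}
The construction is a chain. Each large coefficient is hidden by a block of
smaller ones, whose columns are negatively correlated with its column. Selecting
the block uncovers the large coefficient. This keeps the threshold high, so that
only one more block is admitted. A flat block correlated with one column is
familiar from the examples on which OMP makes a wrong first choice (see
\cite{MS}). We write $\one_B$ for the indicator vector of a set $B$, and $\one_p$
for that of $\{p\}$.

\begin{thm}\label{t:slow}
Let $0<\de\le1/2$, and suppose that
$$s=\Big\lceil\frac{(1-\al)^2}{\al^2\de^2}\Big\rceil,\qquad
n=\Big\lfloor\frac{k-1}{s+1}\Big\rfloor\ge1 .$$
There are a $k\times k$ matrix with unit columns and all RIP constants at most
$\de$, and a signal with nonzero entries in $[\al/2,2]$, on which SWMP, SWGP and
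SWOMP select only indices of $\Gs$ and satisfy
$$\norm{r^t}^2>\Big(1-\frac tn\Big)\norm{y}^2,\qquad 1\le t\le n .$$
\end{thm}

\begin{proof}
Choose pairwise disjoint sets $\{p_1\},\dots,\{p_{n+1}\},B_1,\dots,B_n$ in
$\{1,\dots,k\}$, with $|B_j|=s$. Put $G_j=B_j\cup\{p_{j+1}\}$,
$b_j=\one_{B_j}/\sqrt s$ and $\rho=(1-\al)/(\al\sqrt s)\le\de$. Let
$\Phi=A^{1/2}$, where
\begin{equation}\label{gram}
A=\mathrm{Id}-\rho\sum_{j=1}^n
\big(b_j\one_{p_{j+1}}^*+\one_{p_{j+1}}b_j^*\big).
\end{equation}
The matrix $A$ is block diagonal with respect to the sets $G_j$, has unit
diagonal, and satisfies $\norm{A-\mathrm{Id}}=\rho$.

We have $\rho/\sqrt s<\al$. This is clear if $\al>1/2$, and otherwise
$\rho/\sqrt s=\al\rho^2/(1-\al)\le\al/2$. Take $q<1$ so close to $1$ that
$q>1-\al$, $q^n>1/2$ and $\al q^n>\rho/\sqrt s$. Define $x=A^{-1}g^1$, where
$$g^1=\one_{p_1}+\sum_{j=1}^nq^{j-1}
\big(\al\one_{B_j}+(\al+q-1)\one_{p_{j+1}}\big).$$
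Then $x_{p_1}=1$, $x_{p_{j+1}}=q^j/(1-\rho^2)$, and
$$x_i=\frac{q^{j-1}}{1-\rho^2}
\Big(\al+\frac{\rho(\al+q-1)}{\sqrt s}\Big),\qquad i\in B_j .$$
These numbers lie in $[\al/2,2]$. The remaining columns are orthogonal to all
residuals and are never selected.

We claim that the following holds before iteration $t$, for $1\le t\le n+1$.
\begin{enumerate}
\item[i)] $\G^{t-1}=\bigcup_{j<t}(\{p_j\}\cup B_j)$, and $g^t=g^1$ on $G_j$ for
$j\ge t$.
\item[ii)] $g^t_{p_t}=q^{t-1}$. If $t\ge2$, then $g^t$ vanishes at $p_1$ and on
$B_{t-1}$.
\item[iii)] For $j\le t-2$, the vector $g^t_{G_j}$ is $0$ for SWOMP and
$\rho q^jb_j$ for SWMP. For SWGP it is $\rho^{t-1-j}q^j$ times either $b_j$ or
$\one_{p_{j+1}}$.
\end{enumerate}
This is true for $t=1$. Assume it for some $t\le n$. The entries in iii) are at
most $1/2<q^n$, so $M_t=q^{t-1}$. Outside $\G^{t-1}$ the threshold $\al q^{t-1}$
is reached exactly on $\{p_t\}\cup B_t$. For SWMP nothing else is selected,
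because $\rho/\sqrt s<\al q^n$. For SWGP, selecting an old index has no effect.

In SWGP, the restriction of the direction $v=g^t_{\G^t}$ to each $G_j$ is a
multiple of only one of $b_j$ and $\one_{p_{j+1}}$. Hence
$\ip{Av}{v}=\norm{v}^2$, and the step length is $1$. In SWOMP the projection acts
separately on each $G_j$, and the columns of $B_t$ are orthonormal. So for all
three algorithms $h^t_{G_t}=\al q^{t-1}\one_{B_t}$. This cancels the correlations
on $B_t$ and changes the one at $p_{t+1}$ to
$$(\al+q-1)q^{t-1}+\rho\sqrt s\,\al q^{t-1}=q^t .$$
On $G_j$ with $j<t$, SWOMP leaves zero correlations. A unit step replaces the
correlation vector $\one_{p_{j+1}}$ by $\rho b_j$, and $b_j$ by
$\rho\one_{p_{j+1}}$. SWGP takes such a step for every $j<t$, and SWMP only for
$j=t-1$. This proves the claim.

Finally, $\norm{r^t}^2=\ip{A^{-1}g^{t+1}}{g^{t+1}}$ is a sum of nonnegative
contributions from the diagonal blocks of $A$. For $1\le t\le n$, the set $G_t$
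contributes at least $q^{2t}$. Each $G_j$ with $j>t$ contributes
$q^{2(j-1)}E$, where $E=\al^2s+q^2/(1-\rho^2)$. In the same way
$\norm{y}^2\le1+nE$. Thus
$$\frac{\norm{r^t}^2}{\norm{y}^2}\ge q^{2n}\,\frac{1+(n-t)E}{1+nE}.$$
At $q=1$ the right side exceeds $1-t/n$ for every $1\le t\le n$. It remains to
take $q$ close enough to $1$.
\end{proof}

\begin{rem}
The example becomes underdetermined if we take its direct sum with any wide RIP
matrix, and the runs do not change. If $\de\le1/4$, Remark \ref{r:relaxed}
applies. The relaxed rule then halves the residual in three iterations, whereas
the stagewise weak rule needs more than $3n/4\asymp\de^2k$.
\end{rem}

\begin{rem}\label{r:log}
The logarithmic terms in Section \ref{S:conv} are also needed. Let
$\Phi=\mathrm{Id}$, and let $j\le k/2$ be the largest integer with
$(2/\al)^{2j}\le k/(4\eps^2)$. Let $x$ have $\lceil k/2\rceil$ entries equal to
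$1$, together with the entries $(2/\al)^i$, $1\le i\le j$. Each of the three
algorithms removes one entry in each of the first $j$ iterations. Then
$\norm{r^j}^2\ge k/2$ and
$$\eps^2\norm{y}^2\le\eps^2\norm{r^j}^2+\tfrac43\eps^2(2/\al)^{2j}
\le\tfrac14\norm{r^j}^2+\tfrac k3<\norm{r^j}^2 .$$
So at least $j+1\ge c\min\{k,\ln(k/\eps)\}$ iterations are required.
\end{rem}

\subsection{A periodic example for SWMP}
By Theorem \ref{t:rate} b), SWGP and SWOMP pay the $\de^2k$ iterations only once.
For SWMP the chain can be closed into a cycle.

\begin{thm}\label{t:cycle}
Let $0<\de\le1/2$, $s=\lceil(\al\de)^{-2}\rceil$ and
$n=\lfloor k/(s+1)\rfloor\ge3$. There are a $k\times k$ matrix with unit columns
and all RIP constants at most $\de$, a signal, and a number
$q\ge\de^{3/(n-2)}$, such that SWMP selects only indices of $\Gs$ and
$\norm{r^t}=q^t\norm{y}$ for all $t\ge0$.
\end{thm}

\begin{proof}
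Put $q=(\al^2s)^{-1/(n-2)}$ and $\rho=q/(\al\sqrt s)$. Since
$\de^{-2}\le\al^2s\le\de^{-3}$, we have $\de^{3/(n-2)}\le q<1$ and $\rho\le\de$.
Also $\rho/\sqrt s=\al q^{n-1}$. Use the matrix \eqref{gram} with these values
and with subscripts read modulo $n$, so that $p_{n+1}=p_1$. Let
$$F_t=\one_{p_t}+\al\sum_{j=0}^{n-2}q^j\one_{B_{t+j}},\qquad x=A^{-1}F_1 .$$
The signal is positive on every $G_j$ and zero elsewhere. If the correlation
vector is a positive multiple of $F_t$, then the selected set is
$\{p_t\}\cup B_t$. Moreover,
$$F_t-A(\one_{p_t}+\al\one_{B_t})
=\al\sum_{j=1}^{n-2}q^j\one_{B_{t+j}}+\frac{\rho}{\sqrt s}\one_{B_{t-1}}
+\rho\al\sqrt s\,\one_{p_{t+1}}=qF_{t+1}.$$
Hence $g^{t+1}=q^tF_{t+1}$. By cyclic symmetry, $\ip{A^{-1}F_t}{F_t}$ does not
depend on $t$.
\end{proof}

\begin{rem}
Fix $0<\de\le1/4$, let $k$ be large, and consider runs with $\de_k\le\de$ and
correct selections. The worst-case number of iterations is then of order
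$k\ln(1/\eps)$ for SWMP, with constants depending also on $\de$. For SWGP it is
$O(k+\ln(1/\eps))$. This confirms, in the worst case, the advantage of the
gradient update that \cite{HV} inferred from upper bounds.
\end{rem}

\section{SWOMP without Support Identification.}\label{S:omp}

In this section the algorithm is SWOMP, and the only hypothesis is
\begin{equation}\label{hyp}
\de_K\le\de\le1/4,\qquad K=\lceil35k/\al^2\rceil .
\end{equation}
Write $P_t=P_{\G^t}$ and $d_t=r^{t-1}-r^t=(P_t-P_{t-1})y$. The sets $I_t$ are
disjoint, the vectors $d_t$ are mutually orthogonal, and
\begin{equation}\label{dt}
\Phi_{\G^t}^*d_t=g^t_{I_t}.
\end{equation}

Given $0<q<1$, we divide the run into \emph{epochs}. The first begins at
iteration $1$. An epoch that begins at iteration $\tau$ has \emph{level}
$\la=M_\tau$, and the next one begins at the first $t>\tau$ with $M_t\le q\la$.

\subsection{The number of selected indices}
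Results like the first assertion below are known for OMP and for weak OMP with one
index per iteration \cite{Zh,Fo,CDD2}. We give a direct proof for rule
\eqref{weak}, which also yields the estimate \eqref{epochs} needed later.

\begin{lem}\label{l:count}
Under \eqref{hyp}, SWOMP recovers $x$ after selecting at most $34k/\al^2$
indices. For every $0<q<1$,
\begin{equation}\label{epochs}
\sum_{\text{epochs}}\frac{\norm{r^{\tau-1}}^2}{\la^2}\le\frac{20k}{3(1-q^2)} .
\end{equation}
\end{lem}

\begin{proof}
Call an epoch regular if $\Omega=\G^{\tau-1}\cup\Gs$ has at most $K$ elements.
For such an epoch put $z=x-x^{\tau-1}$ and
$Z=\{i\in\Gs\setminus\G^{\tau-1}:|x_i|\le2\la\}$. If $i\in\Omega\setminus Z$,
then either $g^\tau_i=0$ or $|z_i|=|x_i|>2\la\ge2|g^\tau_i|$. In both cases
$|z_i|\le2|z_i-g_i^\tau|$. Since $\norm{z-g^\tau_\Omega}\le\de\norm{z}$, we get
$\norm{z}^2\le\norm{x_Z}^2+4\de^2\norm{z}^2$. Therefore
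$$\norm{r^{\tau-1}}^2\le\frac{1+\de}{1-4\de^2}\norm{x_Z}^2
\le\frac53\sum_{|x_i|\le2\la}x_i^2 .$$
Each level is at most $q$ times the preceding one. So, for $i\in\Gs$, the sum of
$x_i^2/\la^2$ over the levels $\la\ge|x_i|/2$ is at most $4/(1-q^2)$. This proves
\eqref{epochs} with the sum restricted to regular epochs.

Suppose that $n$ is the first iteration with $|\G^n|>34k/\al^2$, and take
$q^2=1/2$. All epochs with $\tau\le n$ are regular. Let $t\le n$ belong to an
epoch of level $\la$. Applying \eqref{dt} and Lemma \ref{l:rip} b) to a subset of
$I_t$ gives
$$\al^2q^2\la^2\min\{|I_t|,K\}\le\tfrac54\norm{d_t}^2 .$$
Within an epoch, $\sum\norm{d_t}^2\le\norm{r^{\tau-1}}^2$. Hence
$$\sum_{t\le n}\min\{|I_t|,K\}\le\frac{100k}{3\al^2}<K .$$
Each minimum must then equal $|I_t|$, so $|\G^n|<34k/\al^2$, a contradiction.

Thus all epochs are regular, for every $q$. Each iteration selects a new index,
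so the algorithm stops. At that point $x-x^n$ is a $K$-sparse vector in the
kernel of $\Phi$, and so $x^n=x$.
\end{proof}

\subsection{The number of iterations}
Suppose that $n\ge1$ and $\norm{r^n}>\eps\norm{y}$. For $t\le n+1$ choose
$p_t\in I_t$ with $|g^t_{p_t}|=M_t$. Let $U$ be the matrix with columns
$P_{t-1}\phi_i$, for $i\in I_t$ and $t\le n$. Define
\begin{equation}\label{mukappa}
\mu_t=\norm{(P_t-P_{t-1})\phi_{p_{t+1}}},\qquad
\mu^2=\sum_{t=1}^n\mu_t^2,\qquad \kappa=\norm{U}.
\end{equation}
The next estimate serves both for RIP and for Gaussian matrices.

\begin{prop}\label{p:master}
Assume \eqref{hyp} and $\norm{r^n}>\eps\norm{y}$, and let $\ell=\ln(2k/\eps)$.
\begin{enumerate}
\item[a)] $(1-\al)n\le\ell+7\mu\sqrt k/\al$.
\item[b)] For each $0<\eta<1$ there are $c_\eta,C_\eta>0$, depending only on
$\al$ and $\eta$, such that $\de,\kappa\le c_\eta$ implies
$$|\G^n|\le(1+\eta)k,\qquad(1-\al)n\le C_\eta\ell+(1+\eta)\al\mu\sqrt k .$$
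\end{enumerate}
\end{prop}

\begin{proof}
Let $t\le n+1$. The vector $g^t$ vanishes on $\G^{t-1}$. So Lemma \ref{l:rip} b),
applied to $\G^{t-1}\cup\Gs$, gives $kM_t^2\ge(1-\de)\eps^2\norm{y}^2$. As
$M_1^2\le(1+\de)\norm{y}^2$, we obtain
\begin{equation}\label{range}
M_t\ge e^{-\ell}M_1,\qquad t\le n+1 .
\end{equation}
Put $w_t=\norm{d_t}/M_t$. Since $p_{t+1}\notin I_t$,
$$M_{t+1}\le\al M_t+|\ip{\phi_{p_{t+1}}}{d_t}|\le(\al+\mu_tw_t)M_t .$$
Consequently
\begin{equation}\label{logsum}
-\ell\le\sum_{t=1}^n\ln(\al+\mu_tw_t).
\end{equation}

a) By \eqref{dt} and Lemma \ref{l:rip} b), $w_t^2\le|I_t|/(1-\de)$. Lemma
\ref{l:count} and the Cauchy--Schwarz inequality give
\begin{equation}\label{crude}
\sum_{t=1}^n\mu_tw_t\le7\mu\sqrt k/\al .
\end{equation}
Now use $\ln(\al+z)\le z-(1-\al)$ in \eqref{logsum}.

b) Take $q=(1+\eta/4)^{-1}$, and cut the epochs off at iteration $n$. Fix an
epoch, with first iteration $\tau$ and level $\la$. Let $D$ be the sum of its
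vectors $d_t$, and $\sigma$ the number of indices selected in it. For $t$ in the
epoch and $i\in I_t$,
\begin{equation}\label{drift}
g_i^\tau-g_i^t=\ip{\phi_i}{P_{t-1}D}=(U^*D)_i .
\end{equation}

Let $F$ be the set of indices outside $\Gs$ selected in the epoch. Each has
correlation at least $\al q\la$ in absolute value when it is selected. By
\eqref{drift} and Lemma \ref{l:rip} c),
$$\al q\la\sqrt{|F|}\le\norm{\Phi_F^*r^{\tau-1}}+\kappa\norm{D}
\le(2\de+\kappa)\norm{r^{\tau-1}} .$$
Summing with the help of \eqref{epochs}, we find
\begin{equation}\label{false}
|\G^n|\le k+\frac{7(2\de+\kappa)^2}{\al^2q^2(1-q^2)}\,k .
\end{equation}
This gives the first assertion when $c_\eta$ is small.

An index selected after iteration $\tau$ has $|g^\tau_i|<\al\la$. Put
$a=\norm{D-d_\tau}$. By \eqref{dt}, Lemma \ref{l:rip} b) and \eqref{drift},
$$\sqrt{1-\de}\;a\le\al\la\sqrt\sigma+\kappa(a+\norm{d_\tau}),\qquad
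\norm{d_\tau}\le2\la\sqrt\sigma .$$
Let $\sum'$ run over the iterations $t\le n$ that do not begin an epoch. Since
$M_t>q\la$ within an epoch,
$$\Big({\sum}'w_t^2\Big)^{1/2}\le
\frac{\al+2\kappa}{q(\sqrt{1-\de}-\kappa)}\sqrt{|\G^n|}
\le\Big(1+\frac\eta2\Big)\al\sqrt k ,$$
where the last step uses \eqref{false} and a small $c_\eta$.

Let $J$ be the number of epochs. By \eqref{range}, $J\le1+\ell/\ln(1/q)$. For the
$J$ terms of \eqref{logsum} that begin an epoch, use
$$\ln(\al+z)\le\sqrt z\le\zeta z+\frac1{4\zeta},\qquad\zeta=\frac{\eta\al^2}{28},$$
together with \eqref{crude}. For the other terms use
$\ln(\al+z)\le z-(1-\al)$. The result is
$$(1-\al)(n-J)\le\ell+\frac J{4\zeta}+\Big(1+\frac{3\eta}4\Big)\al\mu\sqrt k .$$
Since $\ell\ge1$, this proves b).
\end{proof}

\begin{thm}\label{t:rip}
Let $0<\de\le1/4$ and $0<\eps\le1/2$. Let $T_\eps(k,\de)$ be the supremum of
$T_\eps(\Phi)$ over all matrices, of any size, that satisfy \eqref{hyp}. Then
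$$T_\eps(k,\de)\asymp\min\{k,\ \de^2k+\ln(k/\eps)\}.$$
If $k\to\infty$, $\eps\to0$, $\de\ln k\to0$ and $\ln(k/\eps)=o(\de^2k)$, then
$$T_\eps(k,\de)=(1+o(1))\frac{\al^2}{(1-\al)^2}\,\de^2k .$$
\end{thm}

\begin{proof}
With $s$ and $n$ as in Theorem \ref{t:slow}, we have
$T_\eps(k,\de)\ge\max\{1,(1-\eps^2)n\}$ and $n+1\ge k/(s+1)$. Together with
Remark \ref{r:log}, this gives both lower bounds.

For the upper bounds, consider any run and any $n\ge1$ with
$\norm{r^n}>\eps\norm{y}$. Lemma \ref{l:count} gives $n<34k/\al^2$. Lemma
\ref{l:rip} c) gives $\mu\le\de\sqrt{n/(1-\de)}$. So Proposition
\ref{p:master} a) yields $n\le C(\ell+\de\sqrt{nk})$, and hence
$n=O(\ell+\de^2k)$.

For the leading constant we bound $\kappa$ by the classical dyadic argument of
Rademacher and Menshov. The operator $U$ is the sum of the blocks
$(P_{t'}-P_{t'-1})\Phi_{I_t}$ with $t'<t\le n$. Bisect $\{1,\dots,n\}$
repeatedly. Each pair $t'<t$ is separated in exactly one of $\lceil\log_2n\rceil$
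generations. An interval $(t_1,t_3]$ that is split at $t_2$ contributes
$(P_{t_2}-P_{t_1})\Phi_{\G^{t_3}\setminus\G^{t_2}}$, which has norm at most
$2\de$ by Lemma \ref{l:rip} c). The contributions of one generation act on
disjoint sets of coordinates and have orthogonal ranges. Thus
$\kappa\le2\de\lceil\log_2K\rceil\to0$.

For each fixed $\eta$, Proposition \ref{p:master} b) now gives
$$(1-\al)n\le o(\de^2k)+(1+\eta)\al\de\sqrt{nk/(1-\de)} .$$
Solve this inequality for $\sqrt n$ and let $\eta\to0$.
\end{proof}

\section{Behavior of SWOMP for Gaussian Matrices.}\label{S:gauss}

Now $\Phi$ has independent centered Gaussian entries of variance $1/m$, and
$N\ge\max\{k,2\}$. We use two standard facts (see \cite{DS}).
\begin{itemize}
\item A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by
$\xi>0$ with probability at most $e^{-\xi^2/2}$.
\item For an $a\times b$ standard Gaussian matrix with $a\ge b$, the means of the
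extreme singular values lie in $[\sqrt a-\sqrt b,\sqrt a+\sqrt b]$.
\end{itemize}

\subsection{A bound for all possible runs}
A \emph{pattern of size $j$} is a sequence of disjoint nonempty sets
$I_1,\dots,I_{n+1}$ of indices, whose union $\G$ has $j$ elements, together with
marked elements $p_t\in I_t$. The quantities \eqref{mukappa} depend only on
$\Phi$ and the pattern.

\begin{lem}\label{l:pattern}
Let $\xi_j=\sqrt{2(j+2)\ln(2N)}$. With probability at least $1-1/N$, every
pattern of every size $j\le m$ satisfies
$$\mu\le\frac{\sqrt j+\xi_j}{\sqrt m},\qquad
\kappa\le\frac{2\sqrt j+\xi_j}{\sqrt m},$$
and the singular values of $\Phi_\G$ are within $(\sqrt j+\xi_j)/\sqrt m$ of $1$.
\end{lem}

\begin{proof}
List the indices of a pattern set by set, with the marked element first in each
set. This shows that there are at most $(2N)^j$ patterns of size $j$.

Fix one, and let $\Phi_\G=QR$ be the Gram--Schmidt factorization in this order.
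Each column is independent of the preceding ones. Hence the entries of
$\sqrt m\,R$ above the diagonal are independent standard Gaussians (Bartlett's
decomposition).

The number $\sqrt m\,\mu$ is the Euclidean norm of at most $j$ of these entries,
so its mean is at most $\sqrt j$. The number $\sqrt m\,\kappa$ is the operator
norm of the matrix that keeps a fixed subset of these entries and is zero
elsewhere. Fill the other positions with independent standard Gaussians. By
Jensen's inequality the mean of $\sqrt m\,\kappa$ is at most $2\sqrt j$.

These two functions, and the extreme singular values, are $1$-Lipschitz. So the
pattern fails with probability at most $4e^{-\xi_j^2/2}=4(2N)^{-j-2}$. Sum over
the patterns and over $j\le N$.
\end{proof}

\subsection{Construction of a slow signal}
We now find a chain like that of Theorem \ref{t:slow} inside $\Phi$. Adapting a
signal to a random matrix, so that many small correlations with one column add
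up, is the idea behind the negative results for OMP in \cite{Do,Ra}. Here there
is a further difficulty. Each correlation moves like a random walk during the
run, and it must not reach the threshold too early. We therefore keep only
columns whose walks stay on the right side.

\begin{prop}\label{p:gslow}
For each $0<\eta\le\al/2$ there is $C_0=C_0(\al,\eta)$ with the following
property. Let $k\ge C_0$, $N\ge k^{3/2}$ and $m\ge C_0k\ln N$, and put
$$\nu=(1-\eta)\sqrt{2\ln\frac N{k^{5/4}}},\quad
s=\Big\lceil\frac{(1-\al+\eta)\sqrt m}{\al\nu}\Big\rceil,\quad
n=\Big\lfloor\frac{k-1}{s+1}\Big\rfloor .$$
If $n\ge1$, then with probability at least $1-2/N-e^{-k}$ there is a $k$-sparse
signal on which SWOMP satisfies
$$\norm{r^t}^2>\frac12\Big(1-\frac tn\Big)\norm{y}^2,\qquad0\le t\le n .$$
\end{prop}

\begin{proof}
We take $C_0$ large. In this proof $o(1)$ refers to $C_0\to\infty$ with
$\al,\eta$ fixed, uniformly in the other parameters. Since
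$N/k^{5/4}\ge N^{1/6}$, we have $\frac14\sqrt{\ln N}\le\nu\le\sqrt{2\ln N}$.
Hence $s\ge\sqrt k$ and $n\le\sqrt k$, and both $\nu$ and $s$ tend to infinity.
Put $\de=C_0^{-1/3}\le1/4$. By Lemma \ref{l:pattern}, $\de_k\le\de$ with
probability at least $1-1/N$.

\smallskip
\emph{Step 1. The construction.}
We scan the columns in order, look at each only once, and accept some of them. We
shall build sets $I_t=\{p_t\}\cup B_t$ and vectors $d_t$. Let $P_t$ be the
projection onto the span of the columns in $I_1\cup\dots\cup I_t$, and put
$$D_{\tau,t}=d_\tau+\dots+d_{t-1},\qquad D_{t,t}=0 .$$

Accept the first column, with index $p_1$. Round $t=1,\dots,n$ starts by
accepting the next column, with index $p_{t+1}$. Put
$v_t=(\mathrm{Id}-P_{t-1})\phi_{p_{t+1}}$. Then continue scanning until $s$
columns $\phi$ have passed the test
\begin{align}
&\ip{\phi}{D_{\tau,t}}<0\quad\text{for all }1\le\tau<t,\label{T1}\\
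&\nu\le-\sqrt m\,\ip{\phi}{v_t}/\norm{v_t}\le\nu+1 .\label{T2}
\end{align}
These columns are accepted, and their indices form $B_t$. Let $a_t\in\R^{I_t}$
equal $1$ at $p_t$ and $\al$ on $B_t$. Define
\begin{equation}\label{defd}
S_t=\Phi_{I_t}^*(\mathrm{Id}-P_{t-1})\Phi_{I_t},\qquad
d_t=(\mathrm{Id}-P_{t-1})\Phi_{I_t}S_t^{-1}a_t .
\end{equation}
After round $n$, set $B_{n+1}=\emptyset$ and define $d_{n+1}$ in the same way. In
all, $n(s+1)+1\le k$ columns are accepted.

We abandon the construction if the columns run out, or as soon as the Gram matrix
of the accepted columns has an eigenvalue outside $[1-\de,1+\de]$. The latter
event has probability at most $1/N$. While the construction continues, Lemma
\ref{l:rip} d) applies to the accepted columns. Thus $\norm{v_t}^2$ and the
eigenvalues of $S_t$ lie in $[1-\de,1+\de]$. The vector $d_t$ belongs to the
range of $P_t-P_{t-1}$, and
\begin{equation}\label{dnorm}
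\Phi_{I_t}^*d_t=a_t,\qquad
\frac{\norm{a_t}^2}{1+\de}\le\norm{d_t}^2\le\frac{\norm{a_t}^2}{1-\de},\qquad
\sum_t\norm{d_t}^2\le2k .
\end{equation}

\smallskip
\emph{Step 2. There are enough columns.}
Condition on the columns already scanned, and let $\phi$ be the next one to be
tested. The vectors $d_1,\dots,d_{t-1},v_t$ are mutually orthogonal, so
\eqref{T1} and \eqref{T2} are independent events.

For $t\ge2$, condition \eqref{T1} says that a random walk stays negative for
$t-1$ steps. Its steps $\ip{\phi}{d_{t-1}},\dots,\ip{\phi}{d_1}$ are independent
centered Gaussians, whose variances differ by a factor at most $2$. Normalize the
first variance to $1$. It suffices that the first step be below $-1$ and that the
partial sums of the other steps stay below $1$. Embed those partial sums in a
Brownian motion on $[0,2n]$. By the reflection principle, \eqref{T1} has
probability at least
$$\mathbb P(X<-1)\,\mathbb P\big(|X|<(2n)^{-1/2}\big)\ge ck^{-1/4},$$
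where $X$ is a standard Gaussian. For $t=1$ the condition is empty.

Let $Y=N/k^{5/4}\ge k^{1/4}$. For large $C_0$, condition \eqref{T2} has
probability at least $(2\pi)^{-1/2}e^{-(\nu+1)^2/2}\ge Y^{\eta-1}$. So every
scanned column is accepted with conditional probability at least
$cY^\eta k/N\ge4k/N$. The probability that the columns run out is at most the
probability that a binomial variable with parameters $N$ and $4k/N$ is less than
$k$. By Chernoff's bound this is at most $e^{-k}$.

\smallskip
\emph{Step 3. Accidental correlations are small.}
A column scanned in round $t$ is independent of the columns scanned before it.
Those columns determine $D_{\tau,t}$ and $(\mathrm{Id}-P_{t-1})\phi_{p_t}$, whose
squared norms are at most $2k$ and $2$. So, except with probability
$2Nn\,e^{-\eta^2m/(16k)}+2nN^{-4}$, in every round $t$ we have
\begin{align}
&|\ip{\phi}{D_{\tau,t}}|<\eta/2\quad
\text{for all $\tau\le t$ and all $\phi$ scanned in the round},\label{E1}\\
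&|\ip{\phi_{p_t}}{v_t}|\le4\sqrt{(\ln N)/m}\le16\nu/\sqrt m .\label{E2}
\end{align}

Next, condition on the indices and the values of the accepted columns in a
completed construction. These determine all the tests and all the $d_t$. A column
that was never scanned is still Gaussian. A rejected column is Gaussian
conditioned on failing a fixed test, an event of probability at least $1/2$ by
\eqref{T2}. Its tail probabilities are therefore at most twice the Gaussian ones.
Except with probability $4N(n+1)e^{-\al^2m/(4k)}$, every column $\phi$ that was
not accepted satisfies
\begin{equation}\label{E3}
|\ip{\phi}{d_\tau+\dots+d_{n+1}}|<\al,\qquad1\le\tau\le n+1 .
\end{equation}
For large $C_0$ the exceptional probabilities in this step add up to at most
$1/N$. From now on assume that the construction is completed and that
\eqref{E1}--\eqref{E3} hold.

\smallskip
\emph{Step 4. Each block uncovers the next large correlation.}
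Let $t\le n$. By \eqref{T2}, the entries of $\Phi_{I_t}^*v_t$ on $B_t$ equal
$-(1+o(1))\nu/\sqrt m$. The entry at $p_t$ is bounded in \eqref{E2}. Since
$\norm{a_t}^2=1+\al^2s\to\infty$, we can write
$$\Phi_{I_t}^*v_t=-\frac{\nu}{\al\sqrt m}(a_t+f_t),\qquad
\norm{f_t}=o(1)\norm{a_t}.$$
Also $\norm{S_t^{-1}-\mathrm{Id}}=o(1)$. By \eqref{defd},
$$\ip{\phi_{p_{t+1}}}{d_t}=\ip{\Phi_{I_t}^*v_t}{S_t^{-1}a_t}
=-(1+o(1))\frac{\al\nu s}{\sqrt m}.$$
By the choice of $s$, for large $C_0$ this gives
\begin{equation}\label{push}
\big|\ip{\phi_{p_{t+1}}}{d_t}+1-\al+\eta\big|\le\eta/2 .
\end{equation}

\smallskip
\emph{Step 5. The run.}
Let $y=d_1+\dots+d_{n+1}$. It lies in the span of the accepted columns, so
$y=\Phi x$ for a $k$-sparse $x$. We show by induction that SWOMP selects
$I_\tau$ at iteration $\tau$. If it has selected $I_1,\dots,I_{\tau-1}$, then
$r^{\tau-1}=d_\tau+\dots+d_{n+1}$. The correlations are as follows.
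\begin{itemize}
\item They vanish on $I_t$ for $t<\tau$, and they equal $a_\tau$ on $I_\tau$.
\item If $i\in B_t$ and $t>\tau$, then
$g_i^\tau=\al+\ip{\phi_i}{D_{\tau,t}}\in(0,\al)$, by \eqref{T1} and \eqref{E1}.
\item If $i=p_{t+1}$ and $t\ge\tau$, then
$g_i^\tau=1+\ip{\phi_i}{d_t}+\ip{\phi_i}{D_{\tau,t}}$. This lies in
$(\al-2\eta,\al)\subset(0,\al)$, by \eqref{push} and \eqref{E1}.
\item For all other $i$, $|g_i^\tau|<\al$ by \eqref{E3}.
\end{itemize}
Hence $M_\tau=1$, and the selected set is exactly $I_\tau$. Finally, with
$E=1+\al^2s$, \eqref{dnorm} gives
$$\frac{\norm{r^t}^2}{\norm{y}^2}\ge\frac{1-\de}{1+\de}\cdot
\frac{1+(n-t)E}{1+nE}>\frac12\Big(1-\frac tn\Big).$$
\end{proof}

\subsection{The number of iterations}

\begin{thm}\label{t:gauss}
There are $c,C>0$, depending only on $\al$, such that the following holds for
$0<\eps\le1/2$ and $m\ge Ck\ln N$.
\begin{enumerate}
\item[a)] With probability at least $1-1/N$,
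$$T_\eps(\Phi)\le C\big(k\sqrt{(\ln N)/m}+\ln(k/\eps)\big).$$
\item[b)] If $k\ge C$ and $N\ge k^{3/2}$, then with probability at least
$1-2/N-e^{-k}$,
$$T_\eps(\Phi)\ge c\,k\sqrt{(\ln N)/m}.$$
\item[c)] Suppose that $k\to\infty$, $\eps\to0$, $\ln k=o(\ln N)$, $k\ln N=o(m)$
and $\ln(k/\eps)=o\big(k\sqrt{(\ln N)/m}\big)$. Then, in probability,
$$T_\eps(\Phi)=(1+o(1))\,\frac{\al}{1-\al}\,k\sqrt{\frac{2\ln N}{m}} .$$
\end{enumerate}
\end{thm}

\begin{proof}
On the event of Lemma \ref{l:pattern}, $\de_K=O(\sqrt{k(\ln N)/m})$. So
\eqref{hyp} holds if $C$ is large. Consider any run with
$\norm{r^n}>\eps\norm{y}$. The pattern $I_1,\dots,I_n,\{p_{n+1}\}$ has size
$|\G^n|+1\le K$, by Lemma \ref{l:count}. Hence $\mu$ and $\kappa$ are also
$O(\sqrt{k(\ln N)/m})$, and Proposition \ref{p:master} a) proves a).

In the setting of c), both $\de_K$ and $\kappa$ tend to zero. So Proposition
\ref{p:master} b) applies for each fixed $\eta$. The pattern then has size at
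most $(1+\eta)k+1$, and Lemma \ref{l:pattern} gives
$\mu\le(1+o(1))\sqrt{2(1+\eta)k(\ln N)/m}$. Therefore
$$(1-\al)n\le\big((1+\eta)^{3/2}+o(1)\big)\,\al k\sqrt{2(\ln N)/m}.$$
Letting $\eta\to0$ gives the upper bound in c).

For the lower bounds, let $\nu$, $s$ and $n$ be as in Proposition \ref{p:gslow}.
With the stated probability, $T_\eps(\Phi)\ge\max\{1,(1-2\eps^2)n\}$, and
$n+1\ge k/(s+1)$. The choice $\eta=\al/2$ proves b). In the setting of c) we have
$\nu=(1-\eta+o(1))\sqrt{2\ln N}$, so
$$n=(1+o(1))\frac{(1-\eta)\al}{1-\al+\eta}\,k\sqrt{\frac{2\ln N}{m}} .$$
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{cor}
Let $N\ge k^{3/2}$ and $m=\lceil C_1k\ln N\rceil$, where $C_1$ is a sufficiently
large constant. With probability tending to $1$ as $k\to\infty$, we have
$T_{1/2}(\Phi)\asymp\sqrt k$, with constants depending on $\al$ and $C_1$.
\end{cor}

\begin{rem}
The two rules are separated on these matrices too. Let $\de_{35k}\le1/4$, and run
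RWOMP with $\tilde\al=1/(2\sqrt k)$. By Lemma \ref{l:rip} b) it selects at most
$5k$ indices per iteration. For $n\le3$, the same lemma applied to
$\Gs\cup\G^{n-1}$ gives $\norm{g^n_{\Gs}}^2\ge\frac34\norm{r^{n-1}}^2$. As in
Remark \ref{r:relaxed},
$$\norm{d_n}^2\ge\tfrac45\norm{g^n_{\tilde I_n}}^2\ge\tfrac25\norm{r^{n-1}}^2 .$$
So three iterations halve the residual for every $k$-sparse signal. This choice
of $\tilde\al$ requires a bound for $k$, which rule \eqref{weak} does not.
\end{rem}

\begin{rem}
The slow signal of Proposition \ref{p:gslow} depends on $\Phi$. The lower bound
therefore does not apply to a signal fixed before the matrix is drawn, which is
the setting of \cite[Section 5]{HV}. We have not determined the Gaussian worst
case for SWMP and SWGP, nor the leading constants outside the ranges stated in
Theorems \ref{t:rip} and \ref{t:gauss}.
\end{rem}

\begin{thebibliography}{99}

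\bibitem{BD1} T. Blumensath, M. E. Davies, ``Gradient pursuits'', \emph{IEEE
Trans. Signal Process.}, vol. 56, pp. 2370--2382, 2008.

\bibitem{BD2} T. Blumensath, M. E. Davies, ``Stagewise weak gradient pursuits'',
\emph{IEEE Trans. Signal Process.}, vol. 57, pp. 4333--4346, 2009.

\bibitem{CT} E. Cand\`es, T. Tao, ``Decoding by linear programming'', \emph{IEEE
Trans. Inform. Theory}, vol. 51, pp. 4203--4215, 2005.

\bibitem{CDD1} A. Cohen, W. Dahmen, R. DeVore, ``Instance optimal decoding by
thresholding in compressed sensing'', in \emph{Harmonic Analysis and Partial
Differential Equations}, Contemp. Math., vol. 505, AMS, 2010.

\bibitem{CDD2} A. Cohen, W. Dahmen, R. DeVore, ``Orthogonal matching pursuit
under the restricted isometry property'', \emph{Constr. Approx.}, vol. 45,
pp. 113--127, 2017.

\bibitem{DS} K. R. Davidson, S. J. Szarek, ``Local operator theory, random
matrices and Banach spaces'', in \emph{Handbook of the Geometry of Banach
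Spaces}, vol. I, North-Holland, pp. 317--366, 2001.

\bibitem{Do} D. L. Donoho, ``For most large underdetermined systems of linear
equations the minimal $\ell_1$-norm solution is also the sparsest solution'',
\emph{Comm. Pure Appl. Math.}, vol. 59, pp. 797--829, 2006.

\bibitem{DTDS} D. L. Donoho, Y. Tsaig, I. Drori, J.-L. Starck, ``Sparse solution
of underdetermined systems of linear equations by stagewise orthogonal matching
pursuit'', \emph{IEEE Trans. Inform. Theory}, vol. 58, pp. 1094--1121, 2012.

\bibitem{Fo} S. Foucart, ``Stability and robustness of weak orthogonal matching
pursuits'', in \emph{Recent Advances in Harmonic Analysis and Applications},
Springer, pp. 395--405, 2013.

\bibitem{HV} E. Hern\'andez, D. Vera, ``Greedy type algorithms for RIP matrices.
A study of two selection rules'', arXiv:1305.6954, 2013.

\bibitem{MS} Q. Mo, Y. Shen, ``Remarks on the restricted isometry property in
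orthogonal matching pursuit algorithm'', arXiv:1101.4458, 2011.

\bibitem{NT} D. Needell, J. A. Tropp, ``CoSaMP: Iterative signal recovery from
incomplete and inaccurate samples'', \emph{Appl. Comput. Harmon. Anal.}, vol. 26,
pp. 301--321, 2009.

\bibitem{Ra} H. Rauhut, ``On the impossibility of uniform sparse reconstruction
using greedy methods'', \emph{Sampl. Theory Signal Image Process.}, vol. 7,
pp. 197--215, 2008.

\bibitem{Xu} Z. Xu, ``The performance of orthogonal multi-matching pursuit under
RIP'', arXiv:1210.5323, 2012.

\bibitem{Zh} T. Zhang, ``Sparse recovery with orthogonal matching pursuit under
RIP'', \emph{IEEE Trans. Inform. Theory}, vol. 57, pp. 6215--6221, 2011.

\end{thebibliography}
\end{document}
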